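# Whole-Page Policy Improvement with One Completion per Candidate Takes exp(Θ̃(√L)) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Whole-page policy improvement scores each candidate by one sampled completion, exponentiates the scores into a target, and fits the generator by cross-entropy. Its $O(L/k)$ guarantee after $k$ rounds on pages of length $L$ is proved with expected scores in place of sampled ones. We ask how many rounds are needed when the single completion is kept and data and model capacity are unlimited. The worst case is $\exp(\tilde\Theta(\sqrt L))$. For every evaluator, the generator converges to the optimum, and $L^{O(\sqrt L)}$ rounds suffice when the other parameters are polynomial in $L$. Some evaluators require $e^{\Omega(\sqrt L)}$ rounds, with two candidates per position, a uniform initial generator and an inverse-polynomial temperature. Fitting the same sampled targets by reverse KL restores the $O(L/k)$ rate. The two fitting losses agree on exact targets, but one sampled completion separates them superpolynomially.

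## 1 Introduction

A page generator chooses items one at a time, and the value of a choice depends on the items that follow it. Qiu et al. [1] measure this value by letting the current generator finish the page. Their algorithm draws one completion per candidate, reweights the candidates by their exponentiated scores, and fits the next generator by cross-entropy. Their analysis concerns the exact update, which uses expected scores.

The sampled scores are unbiased, so one might expect enough training data to close this gap. It does not. Cross-entropy averages the targets after exponentiation and normalization, and the resulting bias depends on how much the completions vary. This variation comes from the generator itself, since the evaluator is deterministic. Undecided late positions disturb earlier ones, which then disturb the positions before them. The question is how long a generator can sustain its own noise.

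We determine this time up to a logarithmic factor in the exponent. Our contributions are:

- We prove that the one-completion update converges to the optimal page score for every evaluator, with a last-iterate bound that is subexponential in the page length.
- We construct evaluators on which it needs $e^{\Omega(\sqrt L)}$ rounds from a uniform start, so the square root is the correct exponent.
- We deduce a superpolynomial separation between forward and reverse KL fitting, with the same target rule and both losses minimized exactly.

## 2 Related Work

**Policy mirror descent.** The exact update of [1] is a form of policy mirror descent, which converges at rate $O(1/k)$ with a constant step size [2, 3]. Inexact analyses [3] charge for the error in the action values. With one completion, that error can be comparable to the whole score range; we bound how long it can remain large.

**Fitting target distributions.** Rollout classification [4] and MPO [5] improve a policy by supervised learning on constructed targets. The closest comparison of fitting losses is by Chan et al. [6], who show that reducing the forward KL to a Boltzmann target can worsen a policy. For a fixed target, both directions still have the same unconstrained minimizer. For random targets, the minimizers are the arithmetic and normalized geometric means [7]; we quantify what this difference costs over many rounds.

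**Averaged multiplicative updates.** At one partial page with fixed completion distributions, the update we study is Cover's algorithm for log-optimal portfolios [8]. Ferbach et al. [9] prove convergence for retraining on complete samples curated by a softmax rule. In our setting, Cover's algorithm runs at every partial page at once, and each copy generates the returns seen by the copy above it.

**Lower bounds for policy optimization.** Softmax policy gradient can take exponential time because delays accumulate along a chain of states [10]. Randomized pivoting rules have subexponential lower bounds built from MDP gadgets [11]. We also compose delays from gadgets, and we amplify probabilities by composition in the spirit of Valiant [12]. The bounds in [10, 11] hold with exact action values; on our instances, exact values give fast convergence.

## 3 Methodology

We define the update induced by sampled targets and then state its upper and lower bounds.

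### 3.1 Problem formulation

Fix a request. Feasible pages are the leaves of a tree of depth $L$, whose nodes are partial pages with at most $n$ legal candidates each. A deterministic evaluator gives page $x$ a score $r(x)\in[0,1]$. Write $r^*=\max_x r(x)$ and $J(\pi)=\mathbb E_{x\sim\pi}\,r(x)$, and fix a temperature $\tau\in(0,1]$.

In round $k$, each legal candidate $a$ at a partial page $s$ receives an independent completion $x_a\sim\pi_k(\cdot\mid s,a)$. The sampled target is

$$\hat q_k(a\mid s)=\frac{\pi_k(a\mid s)\,e^{r(x_a)/\tau}}{\sum_b\pi_k(b\mid s)\,e^{r(x_b)/\tau}}.$$

The exact target $q_k$ replaces each $r(x_a)$ by its expectation. Qiu et al. [1, Appendix A.6] prove that the iteration $\pi_{k+1}=q_k$ satisfies

$$r^*-J(\pi_k)\le\frac{\tau\log(1/\pi_0(x^*))+L}{k}\tag{1}$$

for every optimal page $x^*$ with $\pi_0(x^*)>0$.

### 3.2 Fitting sampled targets

Like the exact analysis, we allow a free distribution at every partial page. We minimize the fitting loss in expectation over completions, which is the limit of unlimited training data.

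**Proposition 1 (Two fits; cf. [7]).** *At each partial page, $\mathbb E\,\mathrm{KL}(\hat q_k\|p)$ is minimized by $p=\mathbb E\hat q_k$, and $\mathbb E\,\mathrm{KL}(p\|\hat q_k)$ is minimized by $p=q_k$.*

The proof is in Appendix A.1. The first loss is cross-entropy up to a constant. It gives the *one-completion update*

$$\pi_{k+1}(\cdot\mid s)=\mathbb E\,\hat q_k(\cdot\mid s).\tag{2}$$

### 3.3 Properties of the update

**The update always converges.**

**Proposition 2 (Upper bound).** *There is an absolute constant $C_1$ with the following property. Suppose $\pi_0(x)\ge e^{-B}$ for every feasible page, and let $\varepsilon\in(0,1]$. Under (2), $r^*-J(\pi_k)\le\varepsilon$ for all*

$$k\ge\left(\frac{2nL(1+B)}{\tau\varepsilon}\right)^{C_1\sqrt L}.$$

The proof is in Appendix A.2. A generator that is uniform over legal candidates admits $B=L\log n$. The bound is then $L^{O(\sqrt L)}$ whenever $n$, $1/\tau$ and $1/\varepsilon$ are polynomial in $L$.

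**The square root is necessary.**

**Proposition 3 (Lower bound).** *There is an absolute constant $c_1>0$ with the following property. Fix $c\ge40$, let $L$ be sufficiently large, and set $\tau=L^{-c}$. There are an evaluator $r:\{0,1\}^L\to[0,1]$ and an integer $T\ge e^{c_1\sqrt L}$ such that (2), started from the uniform generator, satisfies*

$$r^*-J(\pi_k)\ge\frac{\tau}{100}\quad(0\le k\le T),\qquad r^*-J(\pi_k)\ge\frac1{800}\quad(T/2\le k\le T).$$

The proof is in Appendix B. The first inequality shows that checkpoint selection cannot reach accuracy below $\tau/100$ any sooner. The second shows that the generator loses a constant fraction of the score range after superpolynomially many rounds. Each position has two legal candidates, so the scored-set rule of [1] scores both under its reported settings.

**The direction of the fit decides the rate.** By Proposition 1 and (1), reverse KL fitting has error at most $2L/k$ on the same instances. It uses the same number of completions per candidate.

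## 4 Hard Evaluators

We outline the construction and explain the exponent.

**Noise can hide a good page.** Let a branch with variable scores compete against a constant that beats only its bad completions. Cross-entropy gives the constant a share of the probability. A short chain of such comparisons makes the good completions exponentially rare, and the branch then loses log-probability in every noisy round. After the noise ends, recovery can take polynomially longer than the noise lasted. We call the result a *timer*.

**Timers can schedule more noise.** Attaching timers to the leaves of a tree lets us prescribe all its logits at a later round. With prescribed logits, a tree of depth $\tilde O(\log T)$ can stay noisy for $T$ rounds. It does so recursively, by hiding one noisy subtree while a delayed copy takes over.

**Each extension costs about $\log T$ positions.** Together these steps multiply the duration $T$ by a polynomial factor, using $\tilde O(\log T)$ further positions. Repeating them gives $L=O(\log^2T)$. The upper bound shows that this cost is unavoidable up to logarithms. If $K_d$ rounds settle the last $d$ positions, then $P\,(K_d+(2nP)^j)$ rounds settle $j$ more, where $P$ is polynomial in the parameters.

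## 5 Conclusion

With one completion per candidate and an exact cross-entropy fit, whole-page policy improvement has worst-case convergence time between $e^{\Omega(\sqrt L)}$ and $e^{O(\sqrt L\log L)}$ for polynomial parameters. Reverse KL fitting removes the slowdown. Our construction has very large constants and does not predict behavior at the page lengths tested in [1]. We leave open the logarithm in the exponent, the worst case at constant temperature, and an upper bound under partial scoring.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

The first loss is $\mathrm{KL}(\mathbb E\hat q_k\|p)$ plus a constant. The difference $\mathbb E\log\hat q_k(a\mid s)-\log q_k(a\mid s)$ does not depend on $a$, so the second loss is $\mathrm{KL}(p\|q_k)$ plus a constant. ∎

### A.2 Proof of Proposition 2

Put $Y=r/\tau$ and $\Lambda=1/\tau$. Let $\gamma=\min\{\varepsilon/2,c_2/L\}$ for a small absolute constant $c_2$, and let $\delta=\gamma^2e^{-2\Lambda}/n$. Below, $P$ is a sufficiently large fixed power of $2nL(1+B)/(\tau\varepsilon)$.

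A node $s$ is *quiet* in round $k$ if, under $\pi_k(\cdot\mid s)$, some interval of length $\gamma$ contains $Y$ with probability at least $1-\delta$. It is *solved* if this holds for $[Y_s^*-\gamma,Y_s^*]$, where $Y_s^*$ is the best value below $s$. A round is *good* for $s$ if all proper descendants of $s$ are quiet. Write $V_s$ for the current mean of $Y$ from $s$. At a quiet node, $|Y-V_s|\le2\gamma$ with probability at least $1-\delta$.

**Good rounds are nearly exact.** Suppose the children of $s$ are quiet. Let $\xi_b=Y(x_b)-V_{sb}$, $Z_s=\sum_b\pi_k(b\mid s)e^{V_{sb}}$ and $w_b=\pi_k(b\mid s)e^{V_{sb}}/Z_s$. Then

$$\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=\frac{e^{V_{sa}}}{Z_s}\;\mathbb E\,\frac{e^{\xi_a}}{\sum_bw_be^{\xi_b}}.$$

The integrand is $1+\xi_a-\sum_bw_b\xi_b$ plus a remainder. The remainder is $O(\gamma^2)$ outside an event of probability $n\delta$, and is always $O(e^{2\Lambda})$. The expectation is therefore $1+O(\gamma^2)$.

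If $s$ is also quiet, Jensen's inequality and the same expansion give $V_s\le\log Z_s\le\log\mathbb Ee^Y=V_s+O(\gamma^2)$. In a good round for $s$, the logarithms thus telescope along each page $x$ through $s$. For small $c_2$,

$$\left|\log\frac{\pi_{k+1}(x\mid s)}{\pi_k(x\mid s)}-Y(x)+\log Z_s\right|=O(L\gamma^2)\le\frac\gamma{16}.\tag{3}$$

**A run of good rounds is mostly quiet.** If $s$ is not quiet, its lower and upper $\delta/2$ quantiles are more than $\gamma$ apart. Hence some $v\in(\gamma/4)\mathbb Z\cap[0,\Lambda]$ has both $\Pr(Y\le v)$ and $\Pr(Y\ge v+\gamma/4)$ at least $\delta/2$. For this $v$,

$$\Phi_v=\log\frac{\Pr(Y\ge v+\gamma/4)}{\Pr(Y\le v)}$$

satisfies $|\Phi_v|\le\log(2/\delta)$. By (3), $\Phi_v$ rises by at least $\gamma/8$ in each good round. In any run of consecutive good rounds, $s$ therefore fails to be quiet at most $(4\Lambda/\gamma+1)(16\log(2/\delta)/\gamma+1)\le P$ times.

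**Induction over blocks of positions.** Suppose all nodes of height at most $d$ are solved from round $K_d$ on, with $K_0=0$. Let $N(s)$ count the rounds $k\ge K_d$ in which $s$ or a descendant is not quiet. Then $N(s)=0$ at heights at most $d$.

Let $N'$ be the sum of $N$ over the children of $s$. From round $K_d$ on, at most $N'$ rounds are not good for $s$, and the others form at most $N'+1$ runs. Thus $N(s)+1\le(P+1)(N'+1)$, which gives $N(s)+1\le(2nP)^j$ at heights at most $d+j$.

For such a node, consider the log ratio of the probability of a best page to $\Pr(Y<Y_s^*-\gamma)$. If the latter event is empty, $s$ is always solved. Otherwise the log ratio starts at or above $-B$. It rises by at least $\gamma/2$ in each good round by (3). It falls by at most $2L\Lambda$ in any round, because each conditional probability changes by a factor within $e^{\pm\Lambda}$.

At most $K_d+(2nP)^j$ rounds are not good for $s$, and $s$ is solved whenever the log ratio exceeds $\log(1/\delta)$. We may therefore take

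$$K_{d+j}=P\big(K_d+(2nP)^j\big).$$

With $j=\lceil\sqrt L\rceil$, the root is solved from round $(2nP)^{O(\sqrt L)}$ on. Its score gap is then at most $\tau(\gamma+\delta\Lambda)\le\varepsilon$. ∎

## B Proof of Proposition 3

### B.1 Basic identities

We measure scores in units of $\tau$. A *tree* is a real constant or a node $\langle A,B\rangle$ with two subtrees. Let $A_k$ be the score of a page drawn from $A$ in round $k$. At a node, $p_k$ and $q_k$ now denote the probabilities of the first and second child, and $z_k=\log(p_k/q_k)$ is its *logit*. With $\sigma(z)=1/(1+e^{-z})$, update (2) reads

$$p_{k+1}=\mathbb E\,\sigma(z_k+A_k-B_k).$$

A subtree evolves without reference to its ancestors, and adding a constant to all its scores does not change its logits. Nodes start with $z_0=0$ unless we *prepare* their logits. Define

$$\mathrm{hi}_k(A)=\log\mathbb Ee^{A_k},\qquad\mathrm{lo}_k(A)=-\log\mathbb Ee^{-A_k}.$$

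At a node, each quantity lies between its values at the two children.

**Lemma 4 (One round).**

(a) $\mathrm{lo}_k(A)-\mathrm{hi}_k(B)\le z_{k+1}-z_k\le\mathrm{hi}_k(A)-\mathrm{lo}_k(B)$.

(b) *If $\Pr(A_k-B_k\ge u)\ge\rho$ for a real $u$, then $p_{k+1}\ge\rho\,\sigma(z_k+u)\ge\frac\rho2\min\{1,p_ke^u\}$. The symmetric statement holds for $q$.*

(c) *For fixed laws of $A_k$ and $B_k$, the map $z_k\mapsto z_{k+1}$ is an increasing 1-Lipschitz bijection of $\mathbb R$.*

*Proof.* With $X=e^{A_k-B_k}$,

$$z_{k+1}-z_k=\log\mathbb E\frac{X}{p_kX+q_k}-\log\mathbb E\frac1{p_kX+q_k}.\tag{4}$$

This is the logarithm of a mean of $X$ with weights decreasing in $X$, so it is at most $\log\mathbb EX$. Independence and symmetry give (a). Part (b) follows from $\sigma(z)\ge\frac12\min\{1,e^z\}$. For (c), Jensen's inequality gives $0<dp_{k+1}/dz_k=\mathbb E[\sigma(1-\sigma)]\le p_{k+1}q_{k+1}$, and (a) gives surjectivity. ∎

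Applying (c) from the leaves upward, we can run any tree backward in time. We can also prepare a node by prescribing its logit in any one round.

### B.2 Three components

A tree $A$ is *$(u,\rho)$-noisy* in round $k$ if $\Pr(A_k-A_k'\ge u)\ge\rho$ for independent draws. An *amplifier* with $K$ levels and shift $s>0$ applies $X\mapsto\langle X,X-s\rangle$ to a tree $K$ times.

**Lemma 5 (Amplifier).** *Every amplifier node has $q_k\le1/2$ in all rounds. Suppose that one of the following holds.*

(i) *The input is $(u,\rho)$-noisy on $[0,T]$ and $u-s\ge\log(4/\rho)$. Set $t=0$.*

(ii) *The input is $(u,\rho)$-noisy on $[t,T]$, for an integer $t$, and $\log(4/\rho)\le s\le u/3$.*

*Then on $[3t,T+1]$ every amplifier node has $q_k\ge\rho/4$, and the output is*

$$\Big(s\max\{1,\sqrt{K\rho/8}\},\ \min\{K\rho/256,1/64\}\Big)\text{-noisy}.$$

*Proof.* The difference of two draws from one tree is symmetric, so $z_k\ge0$ implies $z_{k+1}\ge0$. Each intermediate tree has the law of the input minus $s$ times a sum of independent Bernoulli variables. It is therefore $(u,\rho/2)$-noisy whenever the input is $(u,\rho)$-noisy. In those rounds, Lemma 4(b) gives $q_{k+1}\ge\frac\rho4\min\{1,q_ke^{u-s}\}$. This proves the bound on $q_k$ in case (i).

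In case (ii), symmetry gives $q_{k+1}\ge q_ke^{-s}/4$ in all rounds, so $q_t\ge e^{-2st}/2$. On $[t,T]$ we have $q_{k+1}\ge\min\{\rho/4,q_ke^s\}$, so $2t$ further rounds suffice.

Let $S$ be the difference of two independent copies of the full Bernoulli sum. It is symmetric and integer-valued, with variance $v\ge K\rho/4$ and $\mathbb ES^4\le v+3v^2$. The Paley–Zygmund inequality gives $\Pr(S^2>v/2)\ge\min\{v,1\}/16$. Fixing the sign of $S$ and requiring a nonnegative input difference each cost at most a factor of two. ∎

A *comb* on $A$ with base $y$, spacing $a$ and $m$ levels is the tree $A^m$, where $A^0=A$ and $A^j=\langle A^{j-1},y+ja\rangle$. Note that $\Pr(A_k^j\le y+ja)\ge\Pr(A_k\le y)$.

**Lemma 6 (Comb).** *Let $m=K\ell$, $K\ge4$ and $a\ge3$. Suppose $\Pr(A_k\le y)\ge\rho$ with $(K/2)^\ell\rho\ge a$. Suppose also that every comb node has $q\ge e^{-a/2}$ on $[k,k+\ell-1]$. Then $\Pr(A^m_{k+\ell}>y+ma)\le e^{-a}$.*

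*Proof.* Let $u_{j,i}=\Pr(A^j_i>y+ja)$, so that $u_{j,i}\le p_{j,i}u_{j-1,i}$. For $i$ in the given interval and $u=u_{j-1,i}$,

$$p_{j,i+1}\le u+(1-u)e^{-a/2}\le\max\{\sqrt u,2e^{-a/2}\}\le\max\{\sqrt u,e^{-a/4}\}.$$

The middle inequality follows from $1-u\le2(1-\sqrt u)$ when $\sqrt u\ge2e^{-a/2}$, and from monotonicity in $u$ otherwise. Multiplying over $K$ consecutive levels, $U_b=u_{Kb,k+b}$ satisfies $U_{b+1}\le\max\{U_b^{K/2},e^{-a}\}$. Finally, $U_0\le e^{-\rho}$. ∎

A tree $A$ *settles from* $t\ge0$ if $\Pr(A_k<\max A)\le e^{t-k}$ for all $k$.

**Lemma 7 (Settling).** *Suppose $A$ settles from $t$ and $\max B\le\max A-g$, where $g\ge6$. Then $\langle A,B\rangle$ settles from $t+6+(2/g)\log(1/p_{k_0})$, where $k_0=\lceil t\rceil+2$.*

*Proof.* For $k\ge k_0$, Lemma 4(b) gives $p_{k+1}\ge\min\{0.4,p_ke^{g/2}\}$. Thus $p_k\ge0.4$ from $k_1=k_0+\lceil(2/g)\log(1/p_{k_0})\rceil$ on. Thereafter $q_{k+1}\le e^{t-k}+q_k/100$, so $q_k\le3e^{k_1-k}$. The node misses its maximum with probability at most $4e^{k_1-k}$. ∎

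From now on, $D$ is a sufficiently large integer, and constants in $O(\cdot)$ are absolute.

### B.3 Long noise from prepared logits

**Lemma 8 (Relay).** *Let $T\ge D$ and $\log T\le D/(40\log D)$. There is a prepared tree of depth $O(D)$, score range $O(D^4)$ and initial logits $O(D^4T)$ that is $(18,1/64)$-noisy on $[0,T]$.*

*Proof.* Set

$$g=D^2,\quad w=D^3,\quad C=D^4,\quad\kappa=D^{-2},\quad\zeta=e^{-g/4},\quad\ell=\lceil\log_2D\rceil,$$
$$m=2^{25}(\ell-2),\quad a=C/(4m),\quad\nu=3(m+1)\kappa,\quad\rho_0=\kappa4^{-8\ell-1}.$$

For $i\le D/(10\log D)$ we build a *relay of order $i$*. It has scores in $[0,C]$ and a duration $N_i\ge8\ell$ divisible by $\ell$. Call a score *high* if it is at least $C-ig$, and *low* if it is at most $w$. Every leaf will be high or at most $C/2$, and the following will hold.

- **(R1)** On $[0,N_i]$, the high mass is at least $\alpha_i=\frac\kappa2(1-\nu)^i$ and the low mass is at least $\beta_i=\rho_0D^{-5i}$.
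- **(R2)** For each positive multiple $k\le N_i$ of $\ell$, the non-high mass in round $k-1$ is at most $\kappa+i\kappa^2$. The low mass in round $k$ is at least $\rho_0(1-\nu)^i$.

In this range of $i$, we have $(1-\nu)^i\ge1/2$, $\alpha_i\beta_i\ge e^{-D}$ and $(i+1)g\le w$.

**Order zero.** Take $N_0=8\ell$ and a comb on the constant $C$, with base $0$, spacing $g$ and $8\ell+1$ levels. Prepare every node with $q_0=\delta=\kappa2^{-8\ell-1}$. Let $\epsilon_{j,k}$ be the non-high mass at level $j$. Then $\epsilon_{j,k}\le q_{j,k}+\epsilon_{j-1,k}$, and $q_{j,k+1}\le\epsilon_{j-1,k}+\delta$ as long as $q_{j,k}\le1/2$. Induction gives $\epsilon_{j,k}\le(2^j-1)\delta\le\kappa$.

Lemma 4(b) gives $q_{j,k+1}\ge\frac12q_{j-1,k}\min\{1,q_{j,k}e^g\}$, so $q_{j,k}\ge2^{-k}\delta$ for $j>k$. The last constant therefore supplies low mass at least $\rho_0$ on $[0,N_0]$.

**The next order.** Let $A$ have order $i$, and drop the subscripts on $N,\alpha,\beta$. Put

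$$\Delta=\ell\lfloor N/(2\ell)\rfloor,\qquad t=\ell\lfloor3N/(4\ell)\rfloor,\qquad f=C-(i+1)g.$$

Then $3N/8\le\Delta\le N/2$, $t-\Delta\ge N/8$ and $N-t\ge N/4$. Let $S$ be the comb on $A$ with base $w$, spacing $a$ and $m$ levels. Let $B$ be a copy of $A$ run backward for $\Delta$ rounds, so that $B_{k+\Delta}$ has the law of $A_k$. Define

$$E=\langle S,f\rangle,\qquad X=\langle E,B\rangle.$$

Prepare all $m+2$ new nodes to have $q_t=\zeta$. We show that $X$ has order $i+1$ with duration $N+\Delta$.

**Until round $t$, the tree $X$ follows $A$.** On $[0,N]$, each new constant beats its sibling by $g$ with probability at least $\beta$. By Lemma 4(b), $q_k\ge\zeta$ implies $q_{k+1}>\zeta$ at its node. Hence $q_k\le\zeta$ on $[0,t]$ and $q_k\ge\zeta$ on $[t,N]$. In particular, $E$ has low mass at least $\beta/2$ on $[0,t]$.

At the root of $X$, on $[\Delta,t)$ we have $q_{k+1}\ge\frac{\alpha\beta}4\min\{1,q_ke^{C/2}\}$. Working backward from $q_t=\zeta$ gives $q_k\le\zeta e^{-C(t-k)/4}$ there. On $[0,\Delta)$, the bound $B_k\ge0$ gives $q_{k+1}\ge\frac\beta4q_ke^{-w}\ge q_ke^{-2w}$. Since $C(t-\Delta)/4\ge2w\Delta$, we obtain $q_k\le\zeta$ on all of $[0,t]$.

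Thus $X$ selects $A$ with probability at least $1-(m+2)\zeta$, which proves (R1) and (R2) through round $t$.

**After round $t$, the tree $A$ is hidden.** Let $k\in[t,N-\ell]$ be a multiple of $\ell$. Apply Lemma 6 with $K=2^{25}$ and $\ell-2$ rounds. Its hypothesis follows from (R2), because $\rho_0/2\ge2^{-18\ell-3}$ and $a\le2^{4\ell}$. We obtain $\mathrm{hi}_{k+\ell-2}(S)\le C-a+1$.

The logit of $E$ therefore changes by at most $w-a+1$ in each such round $k+\ell-2$, and rises by at most $w$ in any round. Before a given round $k'\in[t+\ell-1,N+\Delta]$, at least $\max\{1,(k'-t)/(4\ell)\}$ of these drops have occurred. Since $z_t\le g/4$ and $w\ell=o(a)$, the logit in round $k'$ is at most $-a/2$. Hence

$$\Pr(E_k=f)\ge1-\zeta\qquad(t+\ell-1\le k\le N+\Delta).\tag{5}$$

It follows that $B$ beats $E$ by $g$ with probability at least $\alpha\beta$ throughout $[t,N+\Delta]$. The root of $X$ keeps $q_k\ge\zeta$ on this interval.

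**Both masses survive the handover.** We use the following observation. If $S$ or $E$ exceeds $f$ with probability above $1-\kappa$ in round $k$, then that tree selects $A$ with probability at least $1-\nu$ in round $k+1$. Indeed, every node on its path to $A$ has $z_k\ge0$, and its first child wins by $g$ with probability above $1-\kappa$. Lemma 4(b) then gives $p_{k+1}\ge1-2\kappa$.

For the high mass, let $t\le k<t+\ell-1$. If $\Pr(S_k\le C/2)\ge\kappa$, then $E$ selects $f$ in round $k+1$ with probability at least $\kappa/2$. Otherwise the observation gives $S$ high mass at least $(1-\nu)\alpha$ in that round. The constant $f$ is high at order $i+1$, so $E$ has high mass at least $\alpha_{i+1}$ in both cases. Equation (5) covers later rounds. Since $B$ also has this much high mass, so does $X$.

For the low mass, let $t\le k<N+\Delta$. If $\Pr(E_k\le f)\ge\kappa$, then $X$ selects $B$ in round $k+1$ with probability at least $\alpha\kappa/2$. Its low mass is then at least $\alpha\kappa\beta/2\ge\beta_{i+1}$. Otherwise (5) forces $k+1\le N$, and the observation gives $E$ low mass at least $\beta/2$ in round $k+1$. The same holds for $B$, and hence for $X$. This proves (R1).

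For (R2), let $k\in[t+\ell,N+\Delta]$ be a multiple of $\ell$. The bound in round $k-1$ follows from (5) and (R2) for $B$. These also show that $X$ selects $B$ in round $k$ with probability at least $(1-2\kappa)(1-\zeta)\sigma(3g/4)\ge1-\nu$. This gives the required low mass.

**Restoring constant probability.** Take the first order with $N_i\ge T$. It exists because $N_{i+1}\ge11N_i/8$, and it has $N_i\le3T/2$. Its depth is $O(D)$, and Lemma 4(a) bounds its initial logits by $g+CN_i$ in absolute value. By (R1), it is $(D^3,e^{-D})$-noisy on $[0,T]$.

Apply Lemma 5(i) successively with $K=512$ and shifts $D^3-2Dj$, for $j=1,\dots,2D$. Each application doubles the probability until it reaches $1/64$. Together they add $O(D)$ levels and $O(D^4)$ to the range. ∎

### B.4 Timers from noise

For an integer $T\ge D^{50}$, a *$(D,T)$-source* is a tree $A$ with all initial logits zero, scores in $[-D^{73},0]$ and maximum $0$, such that:

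- **(S1)** $A$ is $(18,1/100)$-noisy on $[T/D^{15},T]$.
- **(S2)** $\Pr(A_k\ge-D^{60})\ge1/2$ for all $k\ge T/D^{15}$.
- **(S3)** $A$ settles from $DT$.
- **(S4)** $\Pr(A_k\le-1)\ge1/100$ for all $k\le T$.

Given a source, put

$$R=D^{73},\quad h=D^{30},\quad M=D^{35}T,\quad t_0=\lceil T/D^{15}\rceil,\quad T_1=T/D^{14},\quad T_2=D^3T.$$

**Lemma 9 (Timers).** *There are trees $Z=Z(H)$, for $H\in[D^{60},D^{70}]$, with a common shape, zero initial logits and depth $\mathrm{depth}(A)+O(D)$. Their scores are continuous in $H$, lie in $[-R-O(D^{71}),0]$, and have maximum $0$. There is a continuous firing time $t=t(H)$, with $t(D^{60})<M$ and $t(D^{70})>D^2M$, such that:*

- **(T1)** $\mathrm{lo}_k(Z)\ge-h-2$ *for* $k\ge T_1$*, and* $\mathrm{hi}_k(Z)\le-h+1$ *for* $T_1\le k\le t-2$.
- **(T2)** $\mathrm{lo}_k(Z)\ge-2$ *for* $k\ge t+2$*, and $Z$ settles from $t+1$.*
- **(T3)** $\Pr(Z_k\le-1)\ge1/100$ *for* $k\le t$.

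*Proof.* Apply $b=211$ amplifiers to $A$, each with $D$ levels, using shifts

$$s_j=\min\{6D^{(j-1)/3},H\},\qquad j=1,\dots,b.\tag{6}$$

Call the result $V$. Lemma 5(ii) applies successively with $\rho=1/100$, since $6\ge\log400$ and $s_j\sqrt{D/800}\ge3s_{j+1}$. On $[3^bt_0,T]$, all new nodes have $q\ge1/400$. As $s_b=H$, we have $\Pr(V_k\le-H)\ge1/400$ there.

Let $\ell=\lceil\log_2(400D^{70})\rceil$, $m=4\ell$ and $a=H/m^2$. Let $U$ be the comb on $V$ with base $-H$, spacing $a$ and $m$ levels. Define $Z=\langle U,-h\rangle$.

**The comb suppresses the maximum.** In round $3^bt_0$, each comb node has $q\ge\frac12e^{-H3^bt_0}$ by Lemma 4(a). From then until $T$, it has $q_{k+1}\ge\min\{1/800,q_ke^{a/2}\}$. Thus $q\ge1/800$ on $[(1+2m^2)3^bt_0,T]$. Lemma 6 with $K=4$ gives

$$\mathrm{hi}_k(U)\le1-a\le-H/D\qquad(T_1/2\le k\le T).\tag{7}$$

**The comb settles.** By Lemma 7 and $p\ge1/2$ at amplifier nodes, $V$ settles from $2DT$. For $k\ge t_0$, (S2) shows that every tree in the comb scores at least $-O(DH)$ with probability at least $1/2$. Before $t_0$, logits move by at most $2R$ per round. Lemma 4 therefore gives

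$$\log(1/p_k)=O(DHk)\qquad(k\ge T)\tag{8}$$

at each comb node and at the root of $Z$.

After round $2DT$, every tree in the comb scores at least $-H$ with probability at least $1/2$. All comb constants are at most $-H+H/m$. Hence $\log(1/p_k)$ then grows by at most $2H/m$ per round at a comb node. If level $j-1$ settles from $t'\ge2DT$, Lemma 7 with gap $H/2$ shows that level $j$ settles from $(1+8/m)t'+O(D^2T)$. So $U$ settles from $O(mD^2T)\le T_2$. In particular, $\mathbb Ee^{-U_k}\le2$ for $k\ge T_2+2R$.

**The root switches once.** Let $z_k$ be the root logit of $Z$, and let $k_1=\lfloor HT/(6Dh)\rfloor$. Then $k_1\ge T_2+2R$. By (7),

$$z_k\le hk-\frac H{3D}\min\{k,T\}\le-\frac{HT_1}{6D}\le-2R\qquad(T_1\le k\le k_1).$$

From $k_1$ on, $z_k$ rises by at least $h-1$ per round. Define $t(H)$ as the unique zero after $k_1$ of its linear interpolation. The crossing is strict and each $z_k$ is continuous in $H$, so $t$ is continuous. Lemma 7 and (8) give

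$$k_1\le t(H)=O(D^4HT/h),$$

which proves both endpoint bounds.

We have $z_k\le-h$ on $[T_1,t-2]$ and $z_k\ge h$ from $t+2$ on. The bounds on hi and lo follow from

$$\mathbb Ee^{Z_k}\le p_k+e^{-h},\qquad\mathbb Ee^{-Z_k}=p_k\mathbb Ee^{-U_k}+q_ke^h,$$

since $p_k\mathbb Ee^{-U_k}\le2$ for all $k\ge T_1$. For $k\ge t$, we have $\Pr(Z_k<0)\le q_k+e^{T_2-k}\le2e^{t-k}$. Finally, (T3) follows from (S4) for $k\le T$, and from $z_k\le0$ for $T\le k\le t$. ∎

### B.5 Extending a source

**Lemma 10 (Extension).** *Suppose a $(D,T)$-source exists, and $T^+=D^{59}T$ satisfies $\log T^+\le D/(40\log D)$. Then, for every integer $D'\in(D,2D]$, there is a $(D',T^+)$-source with $O(D)$ more levels.*

*Proof.* Let $G$ be the tree of Lemma 8 for duration $T^+$. Shift its scores into $[-W,-W/2]$, where $W=D^5$. Let $F=\langle0,G\rangle$, with root logit prepared as $-W(T^++1)$. This logit is at most $-W$ through round $T^+$. The tree $F$ has depth $d=O(D)$ and initial logits $z_s^0=O(D^{64}T)$. We reproduce its evolution from a uniform start. Set

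$$\Gamma=D^{22},\quad\lambda=D^{31}T,\quad\phi=D^{32}T,\quad T_3=D^{37}T,\quad T_4=D^{41}T,\quad\omega=W+\Gamma d+2=O(D^{23}).$$

**Construction.** Replace each leaf $x$ of $F$ by a tree $\hat x$, which is a timer shifted by the score of $x$. Replace each internal node $s=\langle a,b\rangle$ by

$$\hat s=\big\langle\,Z_s-W-\Gamma\,\mathrm{height}(s),\ \langle\hat a,\hat b\rangle\,\big\rangle,$$

where $Z_s$ is another timer. We call the first child the *guard* and the second the *inner node* of $s$. Each node $s$ of $F$, including each leaf, now owns one timer with a parameter $H_s$. All logits start at zero. Scores lie in $[-R-O(D^{71}),0]$, which is within the range allowed at $D'$.

Give each internal node a parameter $\theta_s\in[-M,M]$. Define a schedule by $t_{\mathrm{root}}=2M$ and

$$t_a=t_s+\phi+\max\{0,-\theta_s\},\qquad t_b=t_s+\phi+\max\{0,\theta_s\}.$$

Then $t_b-t_a=\theta_s$, and all scheduled times lie in $[2M,O(DM)]$, well before $T_3=D^2M$. Assume for now that $t(H_s)=t_s$ for every $s$.

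**Firing times control logits.** Consider a subtree $X$ assembled from timers, with $j\le2d$ levels above them and earliest firing time $t_X$. Call $X$ *up* if $\mathrm{lo}_k(X)\ge-\omega-j$, and *down* if $\mathrm{hi}_k(X)\le-h+1$. For $k\ge T_1$, (T1) gives $\mathrm{lo}_k(X)\ge-h-\omega$, and $X$ is down until $t_X-2$. A node is up if both children are up, or if one is up and has log-odds at least $2h$.

Consider a node $\langle X,Y\rangle$ in a round $k\ge T_1$. By Lemma 4(a), its logit:

- falls by at most $2h$;
- falls by at most $2\omega$ if $X$ is up or $Y$ is down;
- rises by at least $h/2$ if $X$ is up and $Y$ is down.

Changes before $T_1$ and losses of the second kind total at most $2R(T_1+1)+2\omega T_3\le h\lambda$ through round $T_3$.

Suppose $t_X\le t_Y$ and $X$ is up on $[t_X+\mu,T_3]$, where $\mu\ge\lambda$. At most $\mu+3$ rounds after $T_1$ have $X$ not up and $Y$ not down. Summing the increments gives

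$$z_k\ge\frac h2\big(\min\{k,t_Y\}-t_X-8\mu\big)\qquad(t_X+\mu\le k\le T_3).\tag{9}$$

If also $t_Y\ge t_X+9\mu$, the node is up on $[t_X+9\mu,T_3]$. The same statements hold with the children exchanged.

By (T2), every timer is up within $\lambda$ rounds of firing. A guard fires $\phi\ge9\lambda$ rounds before the first timer of its inner node. Hence every $\hat s$ is up on $[t_s+9\lambda,T_3]$, whatever its height.

Apply (9) to an inner node with $\mu=9\lambda$. If $\theta_s=M$, its logit in round $T_3$ is at least $hM/3$. From then on, all timers have fired and it moves by at most $\omega$ per round. Since $\omega T_4+|z_s^0|=O(D^{64}T)$ and $hM=D^{65}T$, its logit $z_{s,T_4}$ satisfies

$$\theta_s=M\ \Rightarrow\ z_{s,T_4}>z_s^0,\qquad\theta_s=-M\ \Rightarrow\ z_{s,T_4}<z_s^0.\tag{10}$$

**Choosing the parameters.** On the box of all parameters $(H_s),(\theta_s)$, define a continuous map $\Psi$. Its $H_s$-coordinate is $t(H_s)-t_s$, and its $\theta_s$-coordinate is $z_{s,T_4}-z_s^0$. By Brouwer's theorem, $v\mapsto\Pi(v-\Psi(v))$ has a fixed point, where $\Pi$ projects onto the box.

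At this point, a coordinate of $\Psi$ can be positive only at a lower endpoint, and negative only at an upper endpoint. The endpoint bounds of Lemma 9 exclude both cases for each $H_s$. All timers therefore fire on schedule. Then (10) applies and excludes both cases for each $\theta_s$. Thus $z_{s,T_4}=z_s^0$ at every inner node.

**The guards disappear.** The inner node of $s$ is up on $[t_s+\phi+90\lambda,T_3]$. This follows from (9) if $|\theta_s|\ge81\lambda$, and otherwise both children are up by that time. So at most $\phi+90\lambda+3$ rounds in $[T_1,T_3]$ have the guard not down and the inner node not up. The guard's log-odds in round $T_3$ are therefore at most $4h\phi$.

Afterward they fall by at least $\Gamma-2$ per round, by (T2) and the spacing of the guard scores. Since $h\phi/\Gamma=D^{40}T$, each guard has probability at most $e^{T_4/2-k}$ for $k\ge T_4$. By (T2), the same bound holds for the probability that a timer misses its maximum.

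**The new tree follows $F$.** For $k\ge T_4$, deleting the guards and replacing timers by their maxima changes each child law by at most $(d+1)e^{-T_4/2}$ in total variation. The integrands in (4) lie in $[e^{-2R},e^{2R}]$. The deletion thus changes one logit update by at most $\eta=O(de^{4R-T_4/2})$.

Compare inner logits in round $T_4+k$ with those of $F$ in round $k$. Let $\Delta_j$ be their largest discrepancy over $0\le k\le T^+$ and heights at most $j$, with $\Delta_0=0$. At height $j$, the discrepancies below change each child's leaf probabilities by factors within $e^{\pm d\Delta_{j-1}}$. They therefore change the updated logit by at most $4d\Delta_{j-1}$. Lemma 4(c) gives

$$\Delta_j\le T^+(4d\Delta_{j-1}+\eta),\qquad\text{so}\qquad\Delta_d\le(5dT^+)^d\eta=e^{O(D^2)+4R-T_4/2}.$$

As $T_4\ge D^{91}$, the law of $\hat F_{T_4+k}$ is within $o(1)$ of that of $G_k$ in total variation, uniformly for $k\le T^+$.

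**The source properties.** Since $T_4\le T^+/(2D)^{15}$, this comparison proves (S1). The bounds on guards and timers prove (S2).

Let $t$ be the firing time of the timer replacing the leaf $0$. From round $t+2$ on, the logit of the top inner node rises by at least $W/2-2$ per round. It equals $-W(T^++1)$ in round $T_4$, so it is positive by $T_4+3T^+$. Thus $\hat F$ settles from $4T^+$, proving (S3).

A page scoring above $-1$ must pass through this timer, so (T3) proves (S4) for $k\le t$. In the first round from $t+2$ on, the top inner logit is at most $-WT^+$. It moves by at most $2R$ per round, so it is negative in the two preceding rounds. It is also negative on $[t+2,T^+]$, because it is increasing and still negative in round $T_4+T^+$. This proves (S4). ∎

### B.6 Completing the proof

**A first source.** Fix a sufficiently large $D$ and let $T=D^{50}$. The tree $\langle0,-18\rangle$ is $(18,1/100)$-noisy in round $0$. Apply $T$ amplifiers with $K=7200$ and $s=6$. By Lemma 5(i), each extends this property by one round, giving (S1) and (S4). The score range is $O(T)$, giving (S2). By Lemma 7, the tree settles from $O(T)$, giving (S3).

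**Iteration.** Put $D_i=\lceil10^4i\log^2i\rceil$ and fix a large $i_0$. Start from the source above with $D=D_{i_0}$ and $T^{(i_0)}=D_{i_0}^{50}$, and set $T^{(i+1)}=D_i^{59}T^{(i)}$. For $i\ge i_0$, we have $D_i<D_{i+1}\le2D_i$ and

$$\log T^{(i+1)}\le59\,i\log D_i\le D_i/(40\log D_i).$$

Lemma 10 yields $(D_i,T^{(i)})$-sources of depth $O(i^2\log^2i)$, with $\log T^{(i)}=\Omega(i\log i)$. Take $i=\lfloor c_3\sqrt L/\log L\rfloor$ for a small absolute constant $c_3$. For large $L$, this is a $(D,T)$-source of depth at most $L/2$, with

$$D=\Theta(\sqrt L\log L),\qquad D^{73}\le L^{37},\qquad T\ge e^{c_1\sqrt L}.$$

**Scaling to $[0,1]$.** Add the amplifiers (6), now with a number $b$ depending only on $c$ such that $6D^{(b-1)/3}\ge L^c$. By continuity, we can choose $H\ge6$ so that the total shift $D\sum_js_j$ equals $L^c/2$. For large $L$, the depth remains at most $L$ and all scores lie in $[-L^c,0]$.

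By Lemma 5, every new node has $q\ge1/400$ on $[T/2,T]$. The expected score there is at most $-L^c/800$. By (S4), it is at most $-1/100$ on all of $[0,T]$. The maximum score is $0$.

Pad each short leaf with a complete subtree of constant score, and set $r=1+\tau\cdot\text{score}$ with $\tau=L^{-c}$. This evaluator satisfies both inequalities of Proposition 3. ∎
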